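\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Dueling Bandits with Delayed Human Feedback:\\ The Price of a Hard Waiting Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dueling bandit algorithms for delayed feedback discard the answers that miss a waiting window and reweight the rest. Existing theory charges a constant factor for this. We show that the cost is far larger when the answers come from a population of people. In our model each duel is answered by an anonymous annotator, who follows the Bradley--Terry--Luce rule with a personal utility. The delay is a drift-diffusion deliberation time plus a latency of arbitrary unknown law, and regret is measured in average utility. For any fixed window, however few answers it discards, we prove that the minimax regret is $T^{1-(\gamma+o(1))/\log\log T}$, where $\gamma=\arsinh(2\pi/B)$ and $B$ bounds the utility gaps. Polynomially sublinear regret is therefore impossible. If the window is instead drawn at random with an exponential tail, the minimax regret is $T^{1/2+o(1)}$, even when the mean window is arbitrarily short. One algorithm attains both rates against adaptive contexts without knowing the latency law. It weights each answer by a learned function of its arrival time.
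\end{abstract}

\section{Introduction}

Contextual dueling bandits model systems that learn from pairwise comparisons \citep{Yue2012,Saha2021,Bengs2022}. In prompt optimization and in the alignment of language models, people make these comparisons, and their answers come late. A platform usually waits for a fixed time $M$ and then treats the answer as missing. \citet{Wang2026} analyzed this protocol. They use inverse probability weighting (IPW) with the weight $1/\rho$, where $\rho$ is the probability of a timely answer, and state a $\sqrt T$ regret bound inflated by the factor $M/\rho$. On this view delay is a nuisance, and the choice of window affects only constants.

That analysis leaves out two features of human feedback. First, annotators disagree. When they do, their choices alone do not determine which option has the higher average utility \citep{Siththaranjan2024,Golz2025}. Second, part of the delay is time spent deliberating, and people with strong preferences decide faster. \citet{Echenique2026} showed that the second feature can repair the first: under the drift-diffusion model, recorded response times allow the average preference to be estimated consistently.

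A platform with delayed feedback sees less than this. It observes only the sum of the deliberation time and a latency whose law it does not know. It also sees nothing beyond the window, so it loses the least decided annotators most often. This raises a basic design question. How must the platform wait in order to learn the average preference, and what regret can it then achieve?

We answer this question with matching upper and lower bounds.
\begin{itemize}
\item \textbf{A hard window makes regret almost linear} (Theorem~\ref{thm:hard}). For a deterministic window $M=o(\log T)$, the minimax regret is
\[
T^{\,1-\frac{\arsinh(2\pi/B)+o(1)}{\log((\log T)/M)}} .
\]
The constant in the exponent is exact. It depends neither on the latency law nor on the fraction of answers that arrive.
\item \textbf{A random window restores the square-root rate} (Theorem~\ref{thm:random}). If the window has an exponential tail of rate at most $3$, the minimax regret is $T^{1/2+o(1)}$. Such a window can have a shorter mean, and lose more answers, than any given hard window.
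\item \textbf{One algorithm attains both rates.} Arrival-Time Weighted Dueling Bandits (ATW-DB) replaces the constant $1/\rho$ by a function of the arrival time. It fits this function by a convex program and needs no knowledge of the latency law or of the population.
\end{itemize}

\section{Problem Setting}

In round $t\in[T]$ the learner receives a finite arm set $\mathcal X_t$, which may depend on the past, and plays a pair $(x_{t,1},x_{t,2})$. The two arms may coincide, in which case we call the pair a \emph{self-duel}. Logarithms are natural.

\textbf{Modeling Preference Feedback.} A fresh anonymous annotator receives the pair. Let $v_t$ be this annotator's utility for the first arm minus that for the second. Following the drift-diffusion model \citep{Ratcliff1978}, the annotator accumulates evidence $v_ts/2+W_s$ over time $s$, where $W$ is an independent standard Brownian motion. The annotator stops at the first time $\tau_t$ at which the evidence reaches $\pm1$, and answers with the sign $Z_t\in\{\pm1\}$. Put $u=v^2/8$. By Girsanov's theorem, given $v_t=v$ the pair $(Z_t,\tau_t)$ has density
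\begin{equation}\label{eq:ddm}
(z,s)\mapsto \tfrac12\,e^{zv/2-us}\,h(s),
\end{equation}
where $h$ is the density of $\tau_t$ when $v=0$. Hence $\Prob(Z_t=1\mid v)=1/(1+e^{-v})$, so each annotator follows the Bradley--Terry--Luce (BTL) model. The unit of time is the mean deliberation time of an indifferent annotator, and we assume that it is known.

\textbf{Modeling Delay.} The answer arrives after the delay $D_t=\tau_t+\Lambda_t$. The latency $\Lambda_t\in[0,\infty]$ covers queueing, transmission and abandonment. Duel $t$ has a window $M_t$. If $D_t\le M_t$, the learner sees $(t,Z_t,D_t)$ on arrival; otherwise the answer is lost. Latencies are i.i.d., windows are i.i.d., and both are independent of everything else. The window is \emph{hard} if $M_t$ equals a constant $M$. There are $r$ rounds per unit of time.

\textbf{Performance Metric.} Let $f$ be the average utility of the population, and let $x_t^*$ maximize $f$ over $\mathcal X_t$. As in \citet{Wang2026}, the regret is
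\[
R_T=\sum_{t=1}^T\bigl(2f(x_t^*)-f(x_{t,1})-f(x_{t,2})\bigr).
\]

\begin{assumption}\label{ass:main}
There are $B,S,\ell,\rho>0$ such that the following hold.\\
A1. For every history and every pair, $|v_t|\le B$ and $v_t$ has conditional mean $f(x_{t,1})-f(x_{t,2})$. In a self-duel, $v_t=0$.\\
A2. $f(x)=\theta^\top\phi(x)$ with $\|\theta\|_2\le S$, and $\|\phi(x)-\phi(x')\|_2\le1$ for $x,x'\in\mathcal X_t$.\\
A3. $\Prob(\Lambda_t\le\ell)\ge\rho$.
\end{assumption}

Only the average utility has to be linear. The learner knows $T$, $B$, $S$, $r$, $\phi$ and the law of the window. It does not know $\ell$, $\rho$, the latency law or the population. If all annotators share one utility, then \eqref{eq:ddm} makes the answer independent of its delay, and the answers that arrive are ordinary BTL samples.

\subsection{Linear Rewards}
Here $\phi(x)\in\mathbb R^d$ with $d\ge1$ fixed. We write $\mathfrak R_T$ for the minimax expected regret over all instances that satisfy Assumption~\ref{ass:main}. In asymptotic statements $B,S,\ell,\rho,r$ are fixed and $T\to\infty$.

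\subsection{Neural Tangent Features}
Our upper bounds involve the dimension only through a known number $\tilde d\ge1$ with
\[
\log\det\Bigl(I+\sum_{t\le T}\psi_t\psi_t^\top\Bigr)\le\tilde d
\]
for every feasible sequence of differences $\psi_t=\phi(x_{t,1})-\phi(x_{t,2})$. In $\mathbb R^d$ one can take $\tilde d=d\log(1+T)$. The bounds therefore also apply to the gradient features of a wide network at initialization \citep{Zhou2020}, whenever A2 holds for those features. We do not analyze the training of the network.

\section{Algorithms}

\subsection{Arrival-Time Weights}

Put $U=B^2/8$ and
\[
K(u)=\frac{\sqrt{2u}}{\sinh\sqrt{2u}},\qquad\text{so that}\qquad v=2\sinh(v/2)\,K(v^2/8).
\]
By \eqref{eq:ddm}, every bounded function $\varphi$ satisfies
\begin{equation}\label{eq:signed}
\E[Z\varphi(\tau)\mid v]=\sinh(v/2)\int_0^\infty \varphi(s)h(s)e^{-us}\,ds .
\end{equation}
A weighted answer thus estimates $v$ well if the integral is close to $K(u)$ on $[0,U]$. We have to arrange this with a weight that depends only on $D$ and vanishes outside the window.

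\textbf{Labels.} The algorithm ignores answers slower than $\log T$. Let $O_t=\one\{D_t\le\min(M_t,\log T)\}$ and $\Gamma(s)=\Prob(M_t\ge s)\one\{s\le\log T\}$. For a measurable function $w$ on $[0,\infty)$, let $\|w\|$ be the least $A$ with $|w|\le A\Gamma$. Define
\begin{equation}\label{eq:label}
\Psi_w(u,\xi)=\int_0^\infty w(s+\xi)\,h(s)e^{-us}\,ds,
\qquad
Y_t=2Z_tO_t\,\frac{\Psi_w(0,D_t)}{\Gamma(D_t)},
\end{equation}
with $Y_t=0$ when $O_t=0$. Using $\Psi_w(0,D_t)$ in place of $w(D_t)$ amounts to adding a fictitious deliberation time, with density $h$, to the observed delay. The noise that hides $\tau_t$ then has the same law as the delay of a self-duel. Call this law, restricted to finite values, $\sigma$. The bias of $Y_t$ is controlled by
\[
e(w)=\sup_{u\in[0,U]}\Bigl|K(u)-\int\Psi_w(u,\xi)\,\sigma(d\xi)\Bigr| .
\]

\textbf{Fitting the Weight.} In each round a fair coin $c_t$ decides between an ordinary duel ($c_t=1$) and a self-duel ($c_t=0$). Before the epoch that covers rounds $n+1,\dots,2n$, we estimate $\sigma$ by
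\[
\hat\sigma_n=\frac{2}{n}\sum_{i\le n/2:\ c_i=0,\ O_i=1}\frac{2}{\Gamma(D_i)}\,\delta_{D_i}.
\]
Let $\hat e_n(w)$ be $e(w)$ with $\hat\sigma_n$ in place of $\sigma$. The weight is chosen by minimizing the convex function
\begin{equation}\label{eq:program}
J_n(w)=\hat e_n(w)+\zeta_n\|w\|,\qquad
\zeta_n=5\bigl(\|h'\|_1+U\bigr)\sqrt{(\log T)^3/n}.
\end{equation}
This program does not involve the arms or the dimension.

\subsection{Arrival-Time Weighted Dueling Bandits (ATW-DB)}

Let $m=\lceil r\log T\rceil$. The label of duel $i$ is known in every round $t>i+m$. Algorithm~\ref{alg:atw} runs ridge regression on the known labels of the current epoch. It proposes a greedy first arm and an optimistic second arm, which is the rule used by \citet{Wang2026}.

\begin{algorithm}[h]
\caption{ATW-DB}\label{alg:atw}
\begin{algorithmic}[1]
\STATE In rounds $t\le2m$, toss $c_t$ and play any self-duel.
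\FOR{$n=2m,4m,8m,\dots$}
\STATE Find $\hat w$ with $J:=J_n(\hat w)\le\inf_wJ_n(w)+1/T$. In this epoch use the labels \eqref{eq:label} with $w=\hat w$.
\STATE Set $A=\|\hat w\|$, \ $\epsilon=2\sinh(B/2)J$, \ $\beta=S+2A(\tilde d+4\log T)^{1/2}+\epsilon\sqrt n$.\label{line:beta}
\FOR{$t=n+1,\dots,\min(2n,T)$}
\STATE $V_t=I+\sum_{n<i<t-m}c_i\psi_i\psi_i^\top$ \ and \ $\theta_t=V_t^{-1}\sum_{n<i<t-m}c_iY_i\psi_i$.
\STATE $x_t=\argmax_{x\in\mathcal X_t}\theta_t^\top\phi(x)$.
\STATE $x_t'=\argmax_{x\in\mathcal X_t}\bigl[\theta_t^\top(\phi(x)-\phi(x_t))+\beta\|\phi(x)-\phi(x_t)\|_{V_t^{-1}}\bigr]$.
\STATE Toss $c_t$. Play $(x_t,x_t')$ if $c_t=1$, and $(x_t,x_t)$ otherwise.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

Assumption~\ref{ass:main} is in force throughout. All proofs are in the appendix.

\subsection{Regret Analysis for Hard Windows}

\begin{theorem}\label{thm:hard}
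Let the window be hard, with $4\ell\le M=o(\log T)$. Put $L_T=\log((\log T)/M)$ and $\gamma=\arsinh(2\pi/B)$. Then
\[
\mathfrak R_T=T^{\,1-(\gamma+o(1))/L_T}.
\]
ATW-DB satisfies $\E R_T\le(\tilde d+S\tilde d^{1/2})\,T^{1-(\gamma-o(1))/L_T}$. The lower bound holds with two fixed arms and for every latency law. It remains true if that law is known and every answer that arrives carries its deliberation time.
\end{theorem}

\begin{corollary}\label{cor:log}
With a hard window $M\ge4\ell$, we have $\mathfrak R_T=O(T^{1-c})$ for some $c>0$ if and only if $M=\Omega(\log T)$.
\end{corollary}

For a fixed window, $L_T=(1+o(1))\log\log T$. The leading term of the exponent is then the same whether the window loses half of the answers or one in a billion.

The constant $\gamma$ comes from the logistic link. The mean answer $\tanh(v/2)$ vanishes at $v=2\pi i$. To recover $v$, the learner must therefore approximate a function with a pole at that point. Polynomials of degree $k$ in $v^2$ do so with error about $e^{-2\gamma k}$. A window of length $M$ reveals the $k$th moment only at the scale $(M/k)^k$, up to a factor exponential in $k$. Setting this scale equal to $T^{-1/2}$ gives the exponent. The upper bound must also remove the unknown latency at a cost only exponential in $k$. Lemma~\ref{lem:titch} does this, and it is the main technical step.

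The next result shows that arrival times are necessary, and that the obstruction is not special to the drift-diffusion model.

\begin{proposition}\label{prop:robust}
Fix a hard window $M\ge4\ell$.
\begin{enumerate}
\item[(i)] If the learner sees only which duels were answered in time and what the answers were, its minimax regret is $\Omega(T)$.
\item[(ii)] Replace \eqref{eq:ddm} by any model in which, given $v$, the answer follows the BTL rule and is independent of $\tau$. Suppose that $\tau$ has density $h(s)F(s,v^2/8)$ on $[0,M]$, where $h$ is a probability density, each $F(s,\cdot)$ is entire, and $F$ is bounded on bounded subsets of $[0,M]\times\mathbb C$. Then $\mathfrak R_T=T^{1-o(1)}$.
\end{enumerate}
\end{proposition}

\subsection{Regret Analysis for Random Windows}

\begin{theorem}\label{thm:random}
Fix $p_0>0$, and suppose that $\Prob(M_t\ge s)\ge p_0e^{-3s}$ for $0\le s\le\frac16\log T$. Then ATW-DB satisfies
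\[
\E R_T\le(\tilde d+S\tilde d^{1/2})\,T^{\,1/2+O(1/\log\log T)},
\]
and $\mathfrak R_T=T^{1/2+o(1)}$.
\end{theorem}

One admissible window is exponential with rate $3$ with probability $p_0$, and zero otherwise. Its mean is $p_0/3$. Another is the hard window $M=\frac16\log T$. It is thus the tail of the window that determines the rate. An exponential tail permits the weights $e^{-\lambda D}$ for all $\lambda\ge3$. These pass through any latency with a mere change of scale, and suitable combinations of them cancel the poles of $K$ one at a time.

If the platform also records deliberation times, a memoryless window needs no calibration, and the factor $T^{o(1)}$ becomes logarithmic.

\begin{proposition}\label{prop:stamps}
Suppose that every answer that arrives carries $\tau_t$, and that the windows are exponential with rate $3$. Put $\varrho=\E e^{-3\Lambda_t}$. There is an algorithm that does not know $\varrho$ and has expected regret
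\[
\tilde O\Bigl(\bigl((1+B)\tilde d+S\tilde d^{1/2}\bigr)\sqrt T/\varrho+B(1+r)\tilde d\Bigr),
\]
where $\tilde O$ hides only absolute constants and powers of $\log T$.
\end{proposition}

By Theorem~\ref{thm:hard}, the same records do not change the exponent under a hard window.

\section{Related Work}

\subsection{Learning with Delayed Feedback}
For numerical rewards, delay typically adds a lower-order term to the regret \citep{Howson2023,Schlisselberg2026}. \citet{Vernade2020} study linear bandits with a hard window and discuss how to choose it. Delayed duels are studied by \citet{Yi2024}, \citet{Oh2026} and \citet{Wang2026}. We take the window protocol, the regret and the arm selection rule from the last of these. Those papers do not consider recovering average utility from annotators who disagree, so their $\sqrt T$ bounds do not conflict with Theorem~\ref{thm:hard}.

\subsection{Heterogeneous Preferences and Response Times}
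That choices alone can misrank average utilities is known \citep{Siththaranjan2024,Golz2025}. Proposition~\ref{prop:robust}(i) is the version of this fact for our protocol. \citet{Li2024} and \citet{Sawarni2025} use response times to estimate a common utility more accurately.

The closest work is that of \citet{Echenique2026}, to whom the idea of recovering the average preference from drift-diffusion response times is due. Unbiased estimation of the drift of a stopped Brownian motion goes back to \citet{Ferebee1983}. Proposition~\ref{prop:stamps} combines that kind of estimator with random truncation, as in \citet{Rhee2015}. We know of no earlier rates, upper or lower, for the average preference when times are censored or blurred by an unknown latency.

\subsection{Estimation of Linear Functionals}
The duality between linear estimators and pairs of indistinguishable models is classical \citep{Donoho1991}. So are lower bounds by moment matching \citep{Lepski1999,Cai2011}. \citet{Verdonck2016} remove an unknown non-decision time by convolving data from one condition with the model for another, and our use of self-duels follows that idea. Lemma~\ref{lem:titch} is a quantitative form, for the functions that we need, of Titchmarsh's convolution theorem \citep{Titchmarsh1926}.

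\section{Conclusion}

When annotators disagree, the delay of an answer carries information that the answer lacks. A hard window removes enough of it to make regret almost linear, while a random window keeps the exponent $1/2$. An unknown latency changes neither exponent.

The upper bounds rely on a common, known decision threshold and time scale, on latencies independent of preferences, and on self-duels being answered with zero drift. The $o(1)$ terms decay slowly, and their constants grow with $\ell$ and $B$. Two questions remain open: the exact exponent for hard windows $M=c\log T$ with $c<1/6$, and whether an unknown latency must cost more than logarithmic factors.

\appendix

\section{Overview and Notation}

Appendix~\ref{app:regret} bounds the regret of ATW-DB in terms of
\[
\omega_T=\inf_w\bigl\{e(w)+\|w\|/\sqrt T\bigr\}.
\]
Appendix~\ref{app:weights} bounds $\omega_T$ and proves the upper bounds. Appendix~\ref{app:lower} proves the lower bounds. We take $T\ge3$. The letters $C\ge1$ and $c>0$ denote constants that depend only on $B,\ell,\rho,r,p_0$ and may change from line to line. They never depend on $M$.

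\begin{center}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$\Gamma(s)$ & probability that an answer with delay $s$ is used (nonincreasing in $s$)\\
$\sigma$ & law of the delay of a self-duel, a subprobability measure on $[0,\infty)$\\
$\rho_1$ & $\rho\int_0^\ell h$, so that $\sigma[0,2\ell]\ge\rho_1>0$\\
$\nu$, $\|\nu\|$ & a signed measure on $[0,U]$ and its total variation norm\\
$g_\nu(s)$ & $\int e^{-us}\,\nu(du)$\\
$G*\sigma$ & the function $s\mapsto\int_{[0,s]}G(s-\xi)\,\sigma(d\xi)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Key Technical Tools.} We use three groups of published facts.

\begin{lemma}[Two theta densities; \citealp{Biane2001}]\label{lem:theta}
The function $K$ is the Laplace transform of a probability density $h_\star$, and
\[
h(s)=\frac\pi2\sum_{j\ge0}(-1)^j(2j+1)e^{-(2j+1)^2\pi^2s/8},\qquad
h_\star(s)=\pi^2\sum_{j\ge1}(-1)^{j+1}j^2e^{-j^2\pi^2s/2}.
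\]
Both are smooth, positive and bounded on $(0,\infty)$, and $h'$ is integrable. As $s\to0$, we have $h(s)\sim\sqrt{2/\pi}\,s^{-3/2}e^{-1/(2s)}$ and $h_\star(s)\sim h(s)/s$.
\end{lemma}

\begin{lemma}[Bernstein; see \citealp{Trefethen2013}]\label{lem:bern}
(a) A polynomial of degree less than $k$ that is bounded by $1$ on $[0,1]$ is bounded by $7^k$ on the unit disc, and hence so are its coefficients.
(b) If a function is analytic inside the ellipse with foci $0$ and $U$ that passes through $-b<0$, then polynomials of degree less than $k$ approximate it on $[0,U]$ with error at most $\exp\bigl(-(2\arsinh\sqrt{b/U}-o(1))k\bigr)$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 1 and Lemmas 11, 12]{Abbasi2011}}]\label{lem:ay}
Let $\psi_i$ be predictable with $\|\psi_i\|_2\le1$, let $\eta_i$ be adapted and conditionally $R$-sub-Gaussian, and put $\bar V_t=I+\sum_{i<t}\psi_i\psi_i^\top$.
\begin{enumerate}
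\item[(a)] With probability at least $1-T^{-2}$, for all $t$, $\|\sum_{i<t}\eta_i\psi_i\|_{\bar V_t^{-1}}^2\le R^2(\log\det\bar V_t+4\log T)$.
\item[(b)] $\sum_{i<t}\|\psi_i\|^2_{\bar V_i^{-1}}\le2\log\det\bar V_t$.
\item[(c)] If $V'\succeq V\succ0$, then $\|\psi\|^2_{V^{-1}}\le(\det V'/\det V)\,\|\psi\|^2_{V'^{-1}}$.
\end{enumerate}
\end{lemma}

\section{From Weights to Regret}\label{app:regret}

\subsection{Bias of the Labels}

\begin{lemma}\label{lem:label}
For a fixed $w$, the label \eqref{eq:label} satisfies $|Y_t|\le2\|w\|$ and $|\E[Y_t\mid v_t]-v_t|\le2\sinh(B/2)\,e(w)$.
\end{lemma}

\begin{proof}
Since $\Gamma$ is nonincreasing, $|\Psi_w(u,\xi)|\le\|w\|\Gamma(\xi)$. This gives the first claim. Averaging over the window gives $\E[Y_t\mid v]=2\E[Z\Psi_w(0,\tau+\Lambda)\mid v]$. By \eqref{eq:signed}, this equals
\[
2\sinh(v/2)\ \E\iint w(s+s'+\Lambda)\,h(s')\,h(s)e^{-us}\,ds'\,ds
=2\sinh(v/2)\int\Psi_w(u,\xi)\,\sigma(d\xi),
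\]
where $w(\infty)=0$. Now compare with $v=2\sinh(v/2)K(u)$.
\end{proof}

\begin{lemma}\label{lem:calib}
With probability at least $1-T^{-2}$, every $w$ satisfies $|\hat e_n(w)-e(w)|\le\zeta_n\|w\|$.
\end{lemma}

\begin{proof}
Write $\Psi_w(u,\xi)=\int_\xi^\infty w(y)h(y-\xi)e^{-u(y-\xi)}dy$. Since $h(0+)=0$, we have $|\partial_\xi\Psi_w(u,\xi)|\le(\|h'\|_1+U)\|w\|\Gamma(\xi)$. Also $\Psi_w(u,\xi)=0$ for $\xi\ge\log T$. Integration by parts gives
\[
|\hat e_n(w)-e(w)|\le(\|h'\|_1+U)\,\|w\|\,\Xi,\qquad
\Xi=\int_0^{\log T}\Gamma(\xi)\,\bigl|\hat\sigma_n[0,\xi]-\sigma[0,\xi]\bigr|\,d\xi .
\]
For each $\xi$, the quantity $\Gamma(\xi)\hat\sigma_n[0,\xi]$ is an average of $n/2$ i.i.d.\ variables in $[0,2]$ with mean $\Gamma(\xi)\sigma[0,\xi]$. Hence $\E\Xi\le\sqrt{2/n}\,\log T$. Changing one round changes $\Xi$ by at most $(4/n)\log T$. By McDiarmid's inequality, $\Xi\le\E\Xi+\sqrt{8(\log T)^3/n}$ with probability at least $1-T^{-2}$. This is at most $5\sqrt{(\log T)^3/n}$.
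\end{proof}

\subsection{Regret in One Epoch}

\begin{lemma}\label{lem:epoch}
Run the inner loop of Algorithm~\ref{alg:atw} for at most $n$ rounds, with $\beta$ computed from $A$ and $\epsilon$ as in Line~\ref{line:beta}. Suppose that $|Y_t|\le2A$, and that the conditional mean of $Y_t$ is within $\epsilon$ of $\varrho\,\theta^\top\psi_t$ for a constant $\varrho\in(0,1]$. Then the expected regret is at most $21\beta(n\tilde d)^{1/2}/\varrho+6B(m\tilde d+1)$.
\end{lemma}

\begin{proof}
A self-duel has $\psi_i=0$, so the factors $c_i$ in $V_t$ and $\theta_t$ can be dropped. Write $Y_i=\varrho\theta^\top\psi_i+b_i+\eta_i$, where $|b_i|\le\epsilon$ and $\eta_i$ is conditionally $2A$-sub-Gaussian. Here we condition on all variables of earlier rounds, observed or not. Let $\bar V_t$ be the design matrix of all earlier rounds of the epoch, so that $V_t=\bar V_{t-m}$. We have $\|\sum b_i\psi_i\|_{V_t^{-1}}\le(\sum b_i^2)^{1/2}\le\epsilon\sqrt n$. By Lemma~\ref{lem:ay}(a), with probability at least $1-T^{-2}$,
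\[
\|\theta_t-\varrho\theta\|_{V_t}\le\beta\quad\text{for all }t.
\]

Work on this event. Put $\psi=\phi(x_t)-\phi(x_t')$ and $a=\theta_t^\top\psi\ge0$. The choice of $x_t'$ and the confidence bound give
\[
\varrho\bigl(f(x_t^*)-f(x_t)\bigr)\le\beta\|\psi\|_{V_t^{-1}}-a,
\qquad
\varrho\bigl(f(x_t)-f(x_t')\bigr)\le\beta\|\psi\|_{V_t^{-1}}+a .
\]
So the regret $r_t$ of the pair $(x_t,x_t')$ is at most $3\beta\|\psi\|_{V_t^{-1}}/\varrho$.

Since $\sum_t\log(\det\bar V_t/\det\bar V_{t-m})\le m\tilde d$, this determinant ratio exceeds $e$ in at most $m\tilde d$ rounds. In those rounds we use $r_t\le2B$. In the other rounds we use Lemma~\ref{lem:ay}(b), (c) and the Cauchy--Schwarz inequality. This gives
\[
\sum_tc_tr_t\le2Bm\tilde d+3\beta(2en\tilde d)^{1/2}/\varrho .
\]
The self-duel $(x_t,x_t)$ has regret at most $2r_t$. The expected regret is therefore at most $\frac32\E\sum_tr_t=3\,\E\sum_tc_tr_t$. The failure event adds at most $6B$.
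\end{proof}

\begin{lemma}\label{lem:reduction}
ATW-DB satisfies $\E R_T\le C(\log T)^3\bigl(\tilde d\,T\omega_T+S(\tilde dT)^{1/2}+\tilde d\bigr)$.
\end{lemma}

\begin{proof}
Fix an epoch. The event of Lemma~\ref{lem:calib} is determined before the epoch begins. On this event,
\[
e(\hat w)\le J,\qquad \|\hat w\|\le J/\zeta_n,\qquad J\le\inf_w\{e(w)+2\zeta_n\|w\|\}+1/T .
\]
By the first inequality, Lemma~\ref{lem:label} and A1, we may apply Lemma~\ref{lem:epoch} with $\varrho=1$. The second gives $\beta\le S+CJ(n\tilde d)^{1/2}$. The third gives $nJ\le C(\log T)^{3/2}T\omega_T+1$. Now sum over the $O(\log T)$ epochs. The first $2m$ rounds and the failure events contribute at most $C\log T$.
\end{proof}

\section{Proofs of the Upper Bounds}\label{app:weights}

\subsection{Duality}

\begin{lemma}\label{lem:dual}
Suppose that every $\nu$ with $\|\nu\|\le1$ satisfies
\[
\Bigl|\int K\,d\nu\Bigr|\le\epsilon+A\int_0^\infty\Gamma\,\bigl|(hg_\nu)*\sigma\bigr| .
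\]
Then $\omega_T\le\epsilon+A/\sqrt T$.
\end{lemma}

\begin{proof}
The functions $u\mapsto\int\Psi_w(u,\xi)\sigma(d\xi)$ with $\|w\|\le A$ form a convex set $\mathcal C$ of continuous functions on $[0,U]$. By the Hahn--Banach theorem, the uniform distance from $K$ to $\mathcal C$ is
\[
\sup_{\|\nu\|\le1}\Bigl(\int K\,d\nu-\sup_{G\in\mathcal C}\int G\,d\nu\Bigr).
\]
By Fubini's theorem, $\iint\Psi_w\,d\sigma\,d\nu=\int w\cdot((hg_\nu)*\sigma)$. The inner supremum is therefore $A\int\Gamma|(hg_\nu)*\sigma|$, and the distance is at most $\epsilon$.
\end{proof}

\subsection{Removing the Latency Inside a Window}

The Fourier transform of $\sigma$ may vanish, and the convolution is visible only on $[0,M]$. The next lemma avoids both difficulties by using only real Laplace arguments and a sign argument.

\begin{lemma}\label{lem:titch}
Let $k$ be an integer with $k\ge M\ge4\ell$. Every real polynomial $P$ of degree less than $k$ satisfies
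\[
\max_{[0,M]}|P|\le C^k\int_0^M\bigl|(hP)*\sigma\bigr| .
\]
\end{lemma}

\begin{proof}
Normalize so that $\max_{[0,M]}|P|=1$, and let $\eta$ be the integral on the right. Put $G=hP\one_{[0,M]}$. Then $\|G\|_1\le1$, and $G*\sigma$ agrees with $(hP)*\sigma$ on $[0,M]$. For $j\ge0$, splitting the last integral below at $M$ gives
\[
\Bigl|\int e^{-js/M}G(s)\,ds\Bigr|\cdot\int e^{-j\xi/M}\sigma(d\xi)
=\Bigl|\int e^{-js/M}(G*\sigma)(s)\,ds\Bigr|\le\eta+e^{-j}.
\]
The second factor on the left is at least $\rho_1e^{-j/2}$, because $2\ell\le M/2$. So for an integer $N\ge k$ and all $j\in[N,2N]$,
\begin{equation}\label{eq:laplace}
\Bigl|\int e^{-js/M}G(s)\,ds\Bigr|\le\frac{\eta e^{N}+e^{-N/2}}{\rho_1}.
\end{equation}

Let $s_1,s_2,\dots$ be the roots of $P$ in $[0,M]$, listed with multiplicity, and put $Q(x)=\prod_i(x-e^{-s_i/M})$. The absolute values of the coefficients of $Q$ sum to at most $2^k$. The product $P(s)Q(e^{-s/M})$ does not change sign on $[0,M]$. Expanding $Q$ and using \eqref{eq:laplace}, we obtain
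\begin{equation}\label{eq:positive}
\int_0^Mh(s)\,|P(s)|\,|Q(e^{-s/M})|\,e^{-Ns/M}\,ds\le\frac{2^k(\eta e^{N}+e^{-N/2})}{\rho_1}.
\end{equation}

We bound the left side from below by restricting $y=s/M$ to $I=[1/8,1/4]$. For every complex $\zeta$, the average of $\log|y-\zeta|$ over $I$ is at least $-\log(16e)$. It follows that this average is at least $\log\max_{y\in[0,1]}|y-\zeta|-5$. Indeed, if $|\zeta|<2$ the maximum is at most $3$, and $48e<e^5$. If $|\zeta|\ge2$, then $|y-\zeta|$ is at least half the maximum throughout $I$.

Factoring $P$, we conclude that $\log|P(My)|$ has average at least $-5k$ over $I$. The same is true of $\log|Q(e^{-y})|$, since $|e^{-y}-e^{-y'}|\ge|y-y'|/e$ on $[0,1]$ and $16e^2<e^5$. By Lemma~\ref{lem:theta}, $h(s)\ge ce^{-\pi^2s/8}$ for $s\ge\ell/2$. Hence $h(My)\ge ce^{-k}$ on $I$. By Jensen's inequality, the left side of \eqref{eq:positive} is at least $ce^{-11k-N/4}$.

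Take $N$ to be a large constant multiple of $k$. Then $2^ke^{-N/2}/\rho_1$ is at most half of this lower bound, and \eqref{eq:positive} gives $\eta\ge C^{-k}$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $k$ be an integer with $k\ge M\ge4\ell$, let $\|\nu\|\le1$, and put $\delta_M=\int_0^M|(hg_\nu)*\sigma|$. For all $j<k$,
\[
\Bigl|\int u^j\,d\nu\Bigr|\le\frac{j!}{M^j}\,C^k\bigl(\delta_M+(M/k)^k\bigr).
\]
\end{lemma}

\begin{proof}
Let $P(s)=\sum_{j<k}\frac{(-s)^j}{j!}\int u^jd\nu$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
|g_\nu(s)-P(s)|\le(Us)^k/k!\qquad(s\ge0).
\end{equation}
Hence $\int_0^M|(hP)*\sigma|\le\delta_M+(eUM/k)^k$. Apply Lemma~\ref{lem:titch}, and then Lemma~\ref{lem:bern}(a) to $y\mapsto P(My)$.
\end{proof}

\subsection{Hard Windows (Theorem~\ref{thm:hard} and Corollary~\ref{cor:log})}

Suppose that $\Gamma=1$ on $[0,M]$, and let $k\ge M\ge4\ell$. The poles of $K$ are the points $-j^2\pi^2/2$ for $j\ge1$, and $\sqrt{(\pi^2/2)/U}=2\pi/B$. Let $P$ be the best approximation to $K$ on $[0,U]$ of degree less than $k$. By Lemma~\ref{lem:bern}(b), its error is $E_k\le e^{-(2\gamma-o(1))k}$. Since $|P|\le2$ on $[0,U]$, its coefficients are at most $C^k$.

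Apply Lemma~\ref{lem:moments} with $2k$ in place of $k$. As $j!/M^j\le(k/M)^k$ for $j<k$, we obtain
\[
\Bigl|\int K\,d\nu\Bigr|\le E_k+(Ck/M)^k\bigl(\delta_M+(M/k)^{2k}\bigr).
\]
By Lemma~\ref{lem:dual},
\begin{equation}\label{eq:omega}
\omega_T\le E_k+(CM/k)^k+(Ck/M)^k/\sqrt T .
\end{equation}

Let $M=o(\log T)$. Then $L_T\to\infty$ and $L_T\le\log\log T+C$. Take
\[
k=\Bigl\lfloor\bigl(1-L_T^{-1/2}\bigr)\frac{\log T}{2L_T}\Bigr\rfloor .
\]
Then $k/M\sim e^{L_T}/(2L_T)\to\infty$. The first two terms of \eqref{eq:omega} are therefore at most $T^{-(\gamma-o(1))/L_T}$. For large $T$ we have $Ck/M\le e^{L_T}$, so the third term is at most $T^{-1/(2\sqrt{L_T})}$, which is smaller. Powers of $\log T$ are $T^{o(1)/L_T}$. Lemma~\ref{lem:reduction} now gives the upper bound of Theorem~\ref{thm:hard}.

If the window is $\Omega(\log T)$, apply \eqref{eq:omega} with $M=\alpha\log T$ for a small constant $\alpha$, and with $k=\lceil2CM\rceil$. The first two terms are $T^{-\Omega(1)}$. The third is at most $T^{-1/4}$ if $\alpha$ is small enough. This proves sufficiency in Corollary~\ref{cor:log}. \qed

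\subsection{Random Windows (Theorem~\ref{thm:random})}

Let $\|\nu\|\le1$, write $g=g_\nu$, and put $\delta=\int_0^\infty e^{-3s}|(hg)*\sigma|(s)\,ds$. We first show that for all integers $k\ge4\ell$,
\begin{equation}\label{eq:stable}
\Bigl|\int K\,d\nu\Bigr|\le C^k(\delta+k^{-k}).
\end{equation}

\emph{Cancelling the poles.} Put $q=e^{-\pi^2s/2}$. By Lemma~\ref{lem:theta}, $h=q^{1/4}H(q)$ and $h_\star=qH_\star(q)$, where $H$ and $H_\star$ are analytic in the unit disc and $H(0)\ne0$. So $H_\star/H=\sum_ja_jq^j$ near zero, with $|a_j|\le C^{j+1}$. Define
\[
\lambda_j=\frac{\pi^2}{2}\Bigl(j+\frac34\Bigr),\qquad
h_k(s)=h_\star(s)-h(s)\sum_{j<k}a_je^{-\lambda_js}.
\]
If $q$ is below a small constant, then $h_k=qH(q)\sum_{j\ge k}a_jq^j$. For larger $q$ we have $|h_k|\le C^k$, because $h$ and $h_\star$ are bounded. In both cases $|h_k(s)|\le C^kq^k\le C^ke^{-ks}$. Moreover,
\[
\int K\,d\nu=\int_0^\infty h_\star g=\sum_{j<k}a_j\int_0^\infty e^{-\lambda_js}h(s)g(s)\,ds+\int_0^\infty h_kg .
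\]

\emph{The sum.} Each $\lambda_j\ge3\pi^2/8>3$. The Laplace transform of a convolution factors, so
\[
\Bigl|\int_0^\infty e^{-\lambda_js}h(s)g(s)\,ds\Bigr|\le\frac{\delta}{\int e^{-\lambda_j\xi}\sigma(d\xi)}\le\frac{e^{2\ell\lambda_j}\delta}{\rho_1}.
\]
The sum is therefore at most $C^k\delta$ in absolute value.

\emph{The remainder.} Since $\delta_{4\ell}\le e^{12\ell}\delta$, Lemma~\ref{lem:moments} with $M=4\ell$ gives $|\int u^jd\nu|\le j!\,C^k(\delta+k^{-k})$ for $j<k$. By \eqref{eq:taylor} and $j!\le k^j$,
\[
\int_0^\infty e^{-ks}|g(s)|\,ds\le\sum_{j<k}\frac{|\int u^jd\nu|}{k^{j+1}}+\frac{U^k}{k^{k+1}}\le C^k(\delta+k^{-k}).
\]
This proves \eqref{eq:stable}.

The hypothesis on the window and the bound $\|(hg)*\sigma\|_1\le1$ give $\delta\le p_0^{-1}\int\Gamma|(hg)*\sigma|+T^{-1/2}$. Take $k=\lceil\log T/\log\log T\rceil$, so that $k^{-k}\le T^{-1/2}$ for large $T$. By Lemma~\ref{lem:dual},
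\[
\omega_T\le C^kT^{-1/2}=T^{-1/2+O(1/\log\log T)}.
\]
Lemma~\ref{lem:reduction} gives the upper bound of Theorem~\ref{thm:random}. \qed

\subsection{Recorded Deliberation Times (Proposition~\ref{prop:stamps})}

In this proof all implied constants are absolute. Put $s_0=1/(4(B+\log T))$ and use the label
\[
Y_t=2Z_tO_t\,\one\{\tau_t\ge s_0\}\,e^{3\tau_t}h_\star(\tau_t)/h(\tau_t).
\]
By Lemma~\ref{lem:theta} and $3\pi^2/8>3$, we have $e^{3s}h_\star(s)/h(s)=O(1+1/s)$. So $|Y_t|\le2A$ with $A=O(B+\log T)$.

The window is memoryless, so $\Prob(D_t\le M_t\mid\tau_t,Z_t,v_t)=\varrho e^{-3\tau_t}$. The cap at $\log T$ matters with probability at most $T^{-3}$. By \eqref{eq:signed},
\[
\E[Y_t\mid v]=2\varrho\sinh(v/2)\int_{s_0}^\infty h_\star(s)e^{-us}\,ds+O(AT^{-3})=\varrho v+O(A/T),
\]
because $\int_0^{s_0}h_\star=O(e^{-1/(4s_0)})=O(e^{-B}/T)$. Apply Lemma~\ref{lem:epoch} to a single epoch of length $T$. \qed

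\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Two Mirror-Image Populations}

Use two fixed arms with features $e_1$ and $0$. Let $\Pi_+$ be a law on $[-B,B]$ for the gap between them, with mean $\Delta\in(0,S]$. Let $\Pi_-$ be its reflection. For every sequence of plays, the regrets in the two instances are nonnegative and sum to $2T\Delta$. So if the two laws of the transcript are within total variation distance $1/2$, then
\begin{equation}\label{eq:twopoint}
\max_\pm\E_\pm R_T\ge T\Delta/2 .
\end{equation}

First let $\Pi_+$ be the point mass at $v=T^{-1/2}$. By \eqref{eq:ddm}, even a fully observed pair $(Z,\tau)$ has Kullback--Leibler divergence at most $v\tanh(v/2)\le1/(2T)$. The chain rule, Pinsker's inequality and \eqref{eq:twopoint} give $\mathfrak R_T\ge\sqrt T/2$ for large $T$. This completes the proof of Theorem~\ref{thm:random}.

For hard windows we build populations from signed measures. Let $\nu=\sum_i\nu_i\delta_{u_i}$ with $u_i\in(0,U]$, put $a_i=\sqrt{2u_i}$, and suppose that $\sum_i|\nu_i|\coth a_i\le1$. Let $\Pi_+$ put mass $|\nu_i|\coth a_i$ at $v=2a_i\,\mathrm{sign}(\nu_i)$, and the remaining mass at zero. For every function $G$,
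\begin{equation}\label{eq:pop}
\E_+\bigl[\tanh(v/2)\,G(v^2/8)\bigr]=\int G\,d\nu,
\qquad\text{and so}\qquad
\Delta=2\int\sqrt{2u}\,\coth\sqrt{2u}\ d\nu .
\end{equation}

\begin{lemma}\label{lem:cheb}
For every $k\ge1$ there is such a $\nu$ with $\|\nu\|\le B/4$ that annihilates all polynomials of degree less than $k$ and has $\Delta\ge ce^{-2\gamma k}$. Also $\Delta\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Let $N=k+1$, and let $\mathcal T(u)$ be the Chebyshev polynomial of degree $N$ evaluated at $1-2u/U$. Its roots are $u_i=U\sin^2(\vartheta_i/2)$, where $\vartheta_i=(2i-1)\pi/(2N)$, and $|\mathcal T'(u_i)|=2N/(U\sin\vartheta_i)$. Put
\[
\nu_i=\frac{c_B}{\mathcal T'(u_i)},\qquad c_B=\frac{4}{B\cosh(B/2)} .
\]
Then $\|\nu\|\le c_BU/2\le B/4$. Since $a_i=(B/2)\sin(\varthe_i/2)$ and $\coth a_i\le\cosh(B/2)/a_i$, we have $|\nu_i|\coth a_i\le1/N$. The measure $\nu$ is a multiple of a divided difference on $k+1$ nodes, so it annihilates polynomials of degree less than $k$.

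The partial fraction expansion of $1/\mathcal T$ gives $\int(u+b)^{-1}d\nu=-c_B/\mathcal T(-b)$ for $b>0$. With $b_j=j^2\pi^2/2$, we also have
\[
\sqrt{2u}\coth\sqrt{2u}=1+2\sum_{j\ge1}\frac{u}{u+b_j}.
\]
Since $\nu$ has total mass zero and $\mathcal T(-b_j)>0$,
\[
\Delta=4c_B\sum_{j\ge1}\frac{b_j}{\mathcal T(-b_j)}\ge\frac{2\pi^2c_B}{\mathcal T(-b_1)}=\frac{2\pi^2c_B}{\cosh(2\gamma N)} .
\]
The last step uses $1+\pi^2/U=\cosh2\gamma$. Finally, $\Delta\to0$ by the Weierstrass approximation theorem.
\end{proof}

\subsection{Hard Windows (Theorem~\ref{thm:hard} and Corollary~\ref{cor:log})}

We give the learner more information. It sees $(Z_t,\tau_t)$ at once if $\tau_t\le M$, and otherwise it learns only that $\tau_t>M$. From this it can simulate the actual feedback for any latency law.

Put $F(s,u)=\cosh(\sqrt{2u})\,e^{-us}$, which is entire in $u$. The density \eqref{eq:ddm} equals $\frac12(1+z\tanh(v/2))\,h(s)F(s,u)$. Take $\nu$ from Lemma~\ref{lem:cheb}. By \eqref{eq:pop}, under $\Pi_\pm$ a duel between the two arms has density
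\[
\tfrac12h(s)\bigl(G_0(s)\pm zG_1(s)\bigr),\qquad
G_0(s)=\E_+F(s,v^2/8),\quad G_1(s)=\int F(s,u)\,\nu(du),
\]
on $\{\pm1\}\times[0,M]$. The probability of $\tau>M$ is the same under both populations. Reversing the order of the arms flips $z$, and self-duels have the same law under both.

The measure $\nu$ annihilates the Taylor polynomial of $F(s,\cdot)$ of degree less than $k$. For every $R\ge2U$, Cauchy's estimates therefore give
\begin{equation}\label{eq:cauchy}
|G_1(s)|\le2\|\nu\|\,(U/R)^k\max_{|u|=R}|F(s,u)| .
\end{equation}
If $k\ge2UM$, we can take $R=k/M$. For $s\le M$ the maximum is then at most $e^{\sqrt{2k/M}+k}\le C^k$, so $|G_1|\le(CM/k)^k$ on $[0,M]$. By \eqref{eq:ddm}, both densities are at least $\frac12h(s)e^{-B/2-UM}$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, we find that each round contributes at most $Ce^{UM}(CM/k)^{2k}$.

Take
\[
k=\Bigl\lceil\bigl(1+L_T^{-1/2}\bigr)\frac{\log T}{2L_T}\Bigr\rceil .
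\]
Then $\log(k/(CM))=L_T-O(\log L_T)$ and $M=e^{-L_T}\log T$. The divergence between the transcripts is thus at most
\[
CTe^{UM}(CM/k)^{2k}\le C\,T^{-(1-o(1))/\sqrt{L_T}},
\]
which tends to zero. By Pinsker's inequality, \eqref{eq:twopoint} and Lemma~\ref{lem:cheb},
\[
\mathfrak R_T\ge cTe^{-2\gamma k}=T^{1-(\gamma+o(1))/L_T}.
\]
This proves Theorem~\ref{thm:hard}. If $M$ is not $\Omega(\log T)$, the same argument applies along a subsequence of horizons. This proves necessity in Corollary~\ref{cor:log}. \qed

\subsection{Proof of Proposition~\ref{prop:robust}}

(i) The probability of a timely answer is $\Phi(u)=\int_0^Mh(s)F(s,u)\Prob(\Lambda\le M-s)\,ds$. This function is entire, and it is positive on $[0,U]$. Since $\sqrt{2u}\coth\sqrt{2u}$ has poles, its ratio to $\Phi$ takes different values at some $u_1,u_2\in(0,U]$. Let $\nu$ be a small multiple of $\delta_{u_1}/\Phi(u_1)-\delta_{u_2}/\Phi(u_2)$, with the sign that makes $\Delta>0$. Then $\int\Phi\,d\nu=0$. By \eqref{eq:pop}, the two populations give the same law for the arrival indicator and the answer. Now apply \eqref{eq:twopoint}.

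(ii) The density formula and \eqref{eq:cauchy} hold for the general $F$. Fix $R\ge2U$. The total variation distance in one round is at most $C_R(U/R)^k$, where $C_R$ depends on $R$, $B$ and $F$. So for some $k=\log T/\log(R/U)+O(1)$, the transcripts are within distance $1/2$. By \eqref{eq:twopoint} and Lemma~\ref{lem:cheb}, $\mathfrak R_T=\Omega\bigl(T^{1-2\gamma/\log(R/U)}\bigr)$. Since $R$ is arbitrary and $R_T\le2BT$, the claim follows. \qed

\end{document}
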